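# The Price of Not Assuming Constant Effects: Efficiency Bounds and Optimal Rates for Exact Inference on Maximum Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random assignment alone justifies finite-sample lower confidence bounds for the largest individual treatment effect. We determine how tight such bounds can be, for any contrast among a fixed number of arms, when effects happen to be constant and baseline outcomes are independent draws from a density $f$. For positive $f$ with finite Fisher information, the efficiency bound comes from projecting the score of $f$ onto the increasing, increasing convex, increasing concave, or increasing affine functions. The signs in the contrast decide which. Under complete or Bernoulli randomization, one exact procedure attains the bound without knowing $f$, given $2+\epsilon$ moments in the tails that those signs single out. Two-arm comparisons need no moments. We also find the optimal rate for unimodal $f$ under a Pareto-type tail condition. With Cauchy outcomes, a two-arm comparison keeps about 88% efficiency, while no exact bound is consistent for any contrast involving three or more arms.

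## 1. Motivation

Randomization intervals were traditionally justified by assuming that treatment shifts every outcome by the same amount. Caughey, Dafoe and Miratrix (2017) showed that this assumption can often be dropped. If the test statistic is *effect-increasing*, a test of a constant effect $\theta$ is also valid for the *bounded null* that no effect exceeds $\theta$. The usual one-sided interval then covers the maximum effect, however heterogeneous the effects are.

This raises the question of what is lost by dropping the assumption. A researcher who assumes constant effects may use any statistic, and can attain the Fisher information bound. A researcher who does not must guard against many more potential-outcome schedules. If effects really are constant, how much wider must the second researcher's interval be? Could some construction other than an effect-increasing test do better? And what happens when the unit-level effect involves more than two arms, as with the curvature of a dose response or the interaction of two treatments?

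We answer these questions for every linear contrast. The answer turns on whether the contrast has one or several coefficients of each sign.

| Positive coefficients | Negative coefficients | Example | Admissible scores | Exposed tails |
|---|---|---|---|---|
| one | one | treatment versus control | increasing | neither |
| one | several | one arm versus an average of others | increasing convex | right |
| several | one | an average of arms versus control | increasing concave | left |
| several | several | factorial interaction | increasing affine | both |

There are three results. Each requires coverage for every finite population, and measures precision under constant effects with baseline density $f$.

First, suppose $f$ is positive and has finite Fisher information. Then no exact procedure can use more information than the squared norm of the projection of the score of $f$ onto the admissible scores (Proposition 1). The shape restrictions in the table are thus forced by validity. A version of the bound holds for all designs, including response-adaptive ones.

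Second, the bound is sharp. Under complete or Bernoulli randomization, a single exact procedure attains it for every such $f$ with $2+\epsilon$ moments in the exposed tails (Proposition 2).

Third, an exposed tail with infinite variance makes the information zero. For unimodal densities with Pareto-type tails, one of which dominates if both are exposed, we find the rate that replaces $n^{-1/2}$ (Proposition 3). If the heaviest exposed tail has order $u^{-\gamma}$ with $1<\gamma<2$, the rate is $n^{-(1-1/\gamma)}$. If $\gamma\le 1$, no exact bound converges to the effect.

We first review related work and explain informally why the signs matter. We then state the three results and discuss their implications. Proofs are in the appendix.

## 2. Current Perspectives on Bounded Nulls

Research on bounded nulls has concentrated on two arms and on constructing better valid procedures. Caughey, Dafoe, Li and Miratrix (2023) pass from the maximum to all quantiles of the individual effects. Chen and Li (2024) and Du and Li (2026) sharpen that inference, and Kim, Su, Bowers and Li (2026) combine rank statistics to improve power. Bugni, Canay and Kim (2026) extend the validity argument to general restrictions on a pair of outcomes. To our knowledge, this literature has not given an efficiency bound over all exact procedures for the maximum of a general contrast.

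A separate literature concerns average effects. Studentized randomization tests handle general contrasts asymptotically (Wu and Ding 2021). Finite-sample results exist for binary outcomes (Sudijono, Dobriban and Tchetgen Tchetgen 2026), but unrestricted means are subject to the impossibility theorem of Bahadur and Savage (1956). When constant effects are assumed, the Fisher information bound is attainable without knowing $f$ (Bickel 1982). Athey et al. (2023) use this fact to analyze experiments with heavy-tailed outcomes.

Our arguments draw on four further sources.

* **Monotone scores.** Feng, Kao, Xu and Samworth (2024) show that the monotone projection of the score gives the best convex M-estimator in linear regression. Our two-arm information is their quantity. Here it bounds all exact procedures, with no restriction on their form.
* **Tangent cones.** Obtaining power bounds by projection onto a cone is an established method (Rieder 2000). The work in Proposition 1 is to identify the cone.
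* **Heavy-tailed sums.** Puccetti, Rigo, Wang and Wang (2019) show that three or more standard Cauchy variables can have a constant nonzero sum. This already implies the Cauchy case of Proposition 3(c) for coefficients $\pm1$. Our construction uses a pooling effect familiar from St. Petersburg games (Csörgő and Simons 2006). Our clipping is related to the dual bounds of Embrechts and Puccetti (2006).
* **Betting.** We obtain exactness from a nonnegative supermartingale (Waudby-Smith and Ramdas 2024), with stakes given by the heat equation (Shafer and Vovk 2001). Martinez-Taboada and Ramdas (2026) and Zhu and Duchi (2026) study efficient finite-sample tests for a mean.

## 3. Intuition for the Role of the Contrast

With two arms, $Y_i(1)\le Y_i(2)$ implies $\psi(Y_i(1))\le\psi(Y_i(2))$ for every increasing $\psi$. The analyst may therefore compress both tails before comparing the arms.

Now consider the null hypothesis
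$$Y_i(1)\le \tfrac12Y_i(2)+\tfrac12Y_i(3)\quad\text{for all } i.$$
By Jensen's inequality, it is preserved by increasing convex transformations. These can flatten the left tail, but not the right.

An example shows why the right tail cannot be ignored. For each $j=0,\dots,J-1$, let a share $\epsilon2^{-j}$ of the units have $Y(1)=2^j$. Give half of them $(Y(2),Y(3))=(0,2^{j+1})$ and the other half $(2^{j+1},0)$. Give all remaining units zero in every arm. Every unit then has contrast exactly zero, and the nonzero outcomes are distributed as follows.

| Outcome | $1$ | $2$ | $4$ | $\cdots$ | $2^{J-1}$ | $2^J$ |
|---|---|---|---|---|---|---|
| Share in arm 1 | $\epsilon$ | $\epsilon/2$ | $\epsilon/4$ | $\cdots$ | $\epsilon/2^{J-1}$ | $0$ |
| Share in arm 2, and in arm 3 | $0$ | $\epsilon/2$ | $\epsilon/4$ | $\cdots$ | $\epsilon/2^{J-1}$ | $\epsilon/2^J$ |

An experiment with far fewer than $2^J$ units will almost never see the last column. Its data look as though arm 1 had raised a share $\epsilon$ of the outcomes from 0 to 1 and changed nothing else. An exact test must nevertheless refrain from rejecting. The heavier the right tail, the longer the ladder of this kind that can be hidden inside it.

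## 4. Formal Exposition of the Efficiency Bound

There are $n$ units and $K\ge2$ arms. Unit $i$ has real potential outcomes $Y_i(1),\dots,Y_i(K)$, receives arm $W_i$, and reveals $Y_i=Y_i(W_i)$. Fix a contrast $c\in\mathbb R^K$ with $\sum_kc_k=0$ and every $c_k\ne0$. The individual effects and their maximum are
$$\tau_i=\sum_kc_kY_i(k),\qquad \tau^\vee=\max_i\tau_i .$$

A *design* assigns unit $i$ to arm $k$ with a known probability $p_{ik}$, which may depend on $(W_j,Y_j)_{j<i}$. This includes every fixed distribution on assignment vectors. A sequence of designs is *standard* if each is a complete or Bernoulli randomization with shares $\pi_{nk}\to\pi_k>0$. In that case put
$$v=\sum_kc_k^2/\pi_k .$$
Fix $\alpha\in(0,1)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Definition: Exact Bound.** A statistic $L$, possibly randomized, is *exact* if $\Pr(L>\tau^\vee)\le\alpha$ for every fixed potential-outcome schedule.

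A valid test of a bounded null $\tau^\vee\le\theta$ is subject to the same limits as the event $L>\theta$, since our impossibility proofs use only that this event is such a test.

We measure precision in the *additive model*
$$Y_i(k)=\mu_k+U_i,\qquad U_i\ \text{independent with density } f \text{ and law } F. \tag{1}$$
Here every unit has effect $\tau=c\cdot\mu$. The model plays no part in the definition of exactness.

**Definition: Admissible Scores and Exposed Tails.** The right tail is *exposed* if $c$ has at least two negative entries. The left tail is exposed if $c$ has at least two positive entries. The set $\mathcal C$ of *admissible scores* consists of the nondecreasing $\psi:\mathbb R\to\mathbb R$ that are convex if the right tail is exposed and concave if the left tail is exposed. The exposed part of $U$ is $Z=\zeta(U)$, where
$$\zeta(u)=\max(u,0)\,\mathbf 1\{\text{right tail exposed}\}+\max(-u,0)\,\mathbf 1\{\text{left tail exposed}\}.$$

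**Lemma 1.** *If $\psi\in\mathcal C$ and $c\cdot y\le0$, then $\sum_kc_k\psi(y_k)\le0$.*

**Condition S.** The density $f$ is positive and absolutely continuous, and its score $s=-f'/f$ satisfies $I(f)=E\,s(U)^2<\infty$.

The mean-zero, square-integrable members of $\mathcal C$ form a closed convex cone $\mathcal C_0$ in $L^2(F)$. Let $I_c(f)$ be the squared norm of the projection of $s$ onto $\mathcal C_0$. Equivalently,
$$\sqrt{I_c(f)}=\sup\{E\,\psi(U)s(U):\ \psi\in\mathcal C_0,\ E\,\psi(U)^2\le1\}. \tag{2}$$

**Proposition 1.** *Assume model (1) and Condition S. Under standard designs, every sequence of exact bounds satisfies, for each $h>0$,*
$$\limsup_{n\to\infty}\Pr\big(L_n>\tau-h/\sqrt n\big)\le\Phi\Big(h\sqrt{I_c(f)/v}-z_\alpha\Big).$$
*Under an arbitrary sequence of designs, the same inequality holds with $v$ replaced by $(\sum_k|c_k|)^2$.*

The standard design with $\pi_k\propto|c_k|$ has $v=(\sum_k|c_k|)^2$. Wherever the bound is attained, adaptive assignment therefore offers no first-order gain over that design.

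An analyst who assumes constant effects has the bound with $I(f)$ in place of $I_c(f)$. The ratio $I_c(f)/I(f)$ is the efficiency that remains without the assumption.

**Corollary 1.** *Assume Condition S.*

*(a) $I_c(f)=I(f)$ if and only if $s$ agrees almost everywhere with an admissible score. With two arms, this means that $f$ is log-concave. With both tails exposed, it means that $f$ is normal.*

*(b) $I_c(f)=0$ if and only if $EZ^2=\infty$.*

*(c) With both tails exposed, $I_c(f)=1/\operatorname{Var}(U)$, read as zero if $EU^2=\infty$.*

## 5. Confidence Intervals That Attain the Bound

Lemma 1 preserves the null under a change of score. To obtain a finite-sample test we also need to limit the influence of each unit. For $t\ge0$ define
$$[x]_t=\max\{-(K-1)t,\ \min(x,t)\}.$$

**Lemma 2.** *Fix a schedule and a design, and let $B_0=\alpha$. For each $i$, choose $\psi_i\in\mathcal C$, $m_i\in\mathbb R^K$, $\beta_i\ge0$ and $t_i\ge0$ using only the data of earlier units, subject to $(K-1)t_i\le B_{i-1}\min_kp_{ik}$. Set*
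$$B_i=B_{i-1}+\frac{\big[\beta_i\,c_{W_i}\,\psi_i(Y_i-m_{i,W_i})\big]_{t_i}}{p_{i,W_i}} . \tag{3}$$
*If $c\cdot m_i\ge\tau_i$ whenever $\beta_i>0$, then $\Pr(B_n\ge1)\le\alpha$.*

One can read $B_i$ as the capital of someone betting against the bounded null. We now choose the bets for a standard design. Put $n_0=\lceil n^{2/3}\rceil$ and $\ell=\log n$. If a step below is undefined, for example because an arm is missing from the pilot, set $L_n=-\infty$.

*Step 1: Choose a score.* Let $\mathcal D$ be the set of nonconstant, continuous, piecewise linear $\psi\in\mathcal C$ that have $\psi(0)=0$, finitely many rational knots and rational slopes, and are eventually constant in each unexposed tail. Enumerate $\mathcal D$. Among its first $\lfloor\ell\rfloor$ members, let $\mathcal D_n$ contain those whose slopes, absolute knot locations and number of knots are at most $\ell$.

Use the first $n_0$ units as a pilot. Let $\hat\mu_k$ be the pilot median in arm $k$, and let $\hat U_i=Y_i-\hat\mu_{W_i}$. Let $\hat A(\psi)$ be the pilot mean of the right derivative $\psi'(\hat U_i)$, and $\hat\omega(\psi)$ the pilot variance of $\psi(\hat U_i)$. Choose $\hat\psi\in\mathcal D_n$ to maximize
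$$\hat A(\psi)\big/\sqrt{\hat\omega(\psi)+1/\ell}.$$
Write $\bar\psi$ for the pilot mean of $\hat\psi(\hat U_i)$, and put $\hat\Sigma=n\,\hat\omega(\hat\psi)\sum_kc_k^2/\pi_{nk}$.

*Step 2: Score the remaining units.* For a candidate bound $\theta$, let
$$m(\theta)=\hat\mu+(\theta-c\cdot\hat\mu)\,c/\|c\|_2^2,$$
so that $c\cdot m(\theta)=\theta$. For $n_0<i\le n-n_0$, put
$$x_i(\theta)=\frac{c_{W_i}\{\hat\psi(Y_i-m_{W_i}(\theta))-\bar\psi\}}{p_{i,W_i}\,\hat\Sigma^{1/2}},$$
and put $x_i=0$ otherwise. Let $S_i=\sum_{j\le i}x_j$ and $R_i=\sum_{j\le i}x_j^2$.

*Step 3: Bet.* Let $\eta=\alpha/\ell$ and
$$H(x,r)=\eta+\Phi\left(\frac{x-\sqrt{1+2\eta}\;z_{\alpha-\eta}}{\sqrt{1+2\eta-r}}\right),\qquad 0\le r\le1+\eta .$$
Compute $B_n(\theta)$ from (3), with $\psi_i=\hat\psi-\bar\psi$, $m_i=m(\theta)$, the largest permitted $t_i$, and
$$\beta_i=\hat\Sigma^{-1/2}\,\partial_xH\big(S_{i-1},\min(R_{i-1},1+\eta)\big)$$
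for $n_0<i\le n-n_0$. Place no bets on other units.

*Step 4: Invert.* Let $\theta_0=c\cdot\hat\mu-\ell n^{-1/3}$. If $B_n(\theta_0)<1$, set $L_n=-\infty$. Otherwise set
$$L_n=\inf\{\theta\ge\theta_0:B_n(\theta)<1\}.$$

**Proposition 2.** *The bound $L_n$ is exact for every $n$. Under standard designs, model (1), Condition S, and $EZ^{2+\epsilon}<\infty$ for some $\epsilon>0$,*
$$\sqrt n\,(L_n-\tau)\ \Rightarrow\ N(-z_\alpha\sigma,\ \sigma^2),\qquad\sigma^2=v/I_c(f).$$
*It therefore attains the bound of Proposition 1 for every $h>0$.*

The procedure does not use $f$, $\mu$ or $\epsilon$. With two arms $Z=0$, so the moment condition is empty.

## 6. Optimal Rates under Heavy Tails

When $EZ^2=\infty$, Proposition 1 says that exact inference has no power at distance $n^{-1/2}$. To find the right distance we use a different regularity condition.

**Condition T.** The density $f$ is positive, continuous, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. For $u\ge1$, the ratios
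$$\frac{uf(u)}{\Pr(U>u)}\qquad\text{and}\qquad\frac{uf(-u)}{\Pr(U<-u)}$$
are bounded away from zero and infinity. If both tails are exposed, then $\Pr(U>u)/\Pr(U<-u)$ or its reciprocal is bounded for $u\ge1$.

This covers every Student $t$ distribution. It allows different exponents in the two tails, and logarithmic corrections. Define
$$V(M)=1+E\min(Z,M)^2,\qquad r_n=\inf_{M\ge1}\Big\{M\Pr(Z>M)+\sqrt{V(M)/n}\Big\}. \tag{4}$$
Note that $r_n\to0$ exactly when $\liminf_{u\to\infty}u\Pr(Z>u)=0$.

**Proposition 3.** *Assume model (1) and Condition T.*

*(a) There is a constant $C$, depending only on $f$ and $c$, such that for every $n$, design, exact bound $L$ and $h>0$,*
$$\Pr(L>\tau-hr_n)\le\alpha+Ch .$$

*(b) If $r_n\to0$, then under standard designs there are exact bounds with $\max(\tau-L_n,0)=O_P(r_n)$. Their tuning depends on $f$ but not on $\mu$.*

*(c) If $\liminf_{u\to\infty}u\Pr(Z>u)>0$, there is a $\delta_0>0$ such that $\Pr(L>\tau-\delta_0)\le\alpha$ for every $n$, design and exact bound $L$.*

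Evaluating (4) gives the following rates.

| Order of $\Pr(Z>u)$ | Order of $r_n$ |
|---|---|
| $0$ (two arms), or $u^{-\gamma}$ with $\gamma>2$ | $n^{-1/2}$ |
| $u^{-2}$ | $\sqrt{(\log n)/n}$ |
| $u^{-\gamma}$ with $1<\gamma<2$ | $n^{-(1-1/\gamma)}$ |
| $1/(u\log u)$ | $1/\log n$ |
| $u^{-\gamma}$ with $\gamma\le1$ | $1$ |

An unexposed tail has no effect on the rate. The fourth row shows that consistency does not require a finite mean, even in an exposed tail.

## 7. Practical and Theoretical Relevance

The next table reports the remaining efficiency $I_c(f)/I(f)$. The two-arm Cauchy value is from Feng et al. (2024), and the other entries follow from Corollary 1.

| Baseline distribution | Two arms | One arm versus an average | Interaction |
|---|---|---|---|
| Normal | 1 | 1 | 1 |
| Log-Weibull, $f(u)=e^{u-e^u}$ | 1 | 1 | $6/\pi^2\approx0.61$ |
| Cauchy | $\approx0.88$ | 0 | 0 |

For two arms, our results support the proposal of Caughey, Dafoe and Miratrix. Let $\psi^*$ be the projection of $s$ onto $\mathcal C_0$. The linear rank statistic generated by $\psi^*\circ F^{-1}$ has nondecreasing scores, so it is effect-increasing when ties are broken in a fixed order. By the classical formula for local power (Hájek, Šidák and Sen 1999), it attains Proposition 1 under complete randomization. Thus, under Condition S, no exact test has greater local power against a constant effect than the best effect-increasing rank test.

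With more arms, robustness has a real cost. An analyst who assumes constant effects can estimate an interaction at the rate $n^{-1/2}$ from Cauchy data. Proposition 3(c) shows that this precision comes from the assumption. If the interaction is small enough, the same distribution of data is produced by a population in which no unit has a positive interaction.

Our impossibility results also extend to heterogeneous populations. Suppose units are independent draws from a population whose $k$th marginal is stochastically no larger than $F(\cdot-\mu_k)$ when $c_k>0$, and no smaller when $c_k<0$. The quantile maps from (1) to these marginals can only lower each unit's effect. Applying them to the outcomes before running an exact procedure therefore gives another exact procedure. So Propositions 1, 3(a) and 3(c) hold for this population too, with $\tau=c\cdot\mu$. With two arms, this covers every population with control density $f$ and essential maximum effect $\tau$. In that sense, constant effects are the most favorable case for learning the maximum.

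## 8. Conclusion

Under the stated conditions, the signs of a contrast determine both the efficiency bound and the optimal rate for exact inference on its maximum. With two arms, dropping constant effects is free to first order exactly when the baseline density is log-concave. With three or more arms, at least one tail cannot be trimmed without cost, and that cost ranges from nothing to the loss of consistency.

The attainment results concern constant effects and large samples. We do not claim that the procedures are optimal under fixed heterogeneous alternatives, and we have not tuned them for small experiments. Covariates, and adaptation to unknown tails in Proposition 3(b), are not treated here.

## A. Supplementary Appendix

### A.1 Proofs of the Validity Lemmas

**Proof of Lemma 1.** Rescale $c$ so that its positive entries sum to one. Put $y_+=\sum_{c_k>0}c_ky_k$ and $y_-=\sum_{c_k<0}|c_k|y_k$, so that $y_+\le y_-$. Then
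$$\sum_{c_k>0}c_k\psi(y_k)\le\psi(y_+)\le\psi(y_-)\le\sum_{c_k<0}|c_k|\psi(y_k).$$
Each outer step is an equality if its sum has one term, and is Jensen's inequality otherwise. ∎

**Proof of Lemma 2.** If $\sum_kx_k\le0$, then $\sum_k[x_k]_t\le0$. Indeed, if some $x_k<-(K-1)t$, its clipped value offsets the other $K-1$ terms, each of which is at most $t$. Otherwise $[x_k]_t\le x_k$ for every $k$.

The restriction on $t_i$ keeps $B_i\ge0$. If some $p_{ik}=0$, then $t_i=0$ and the increment is zero. Otherwise its conditional mean is
$$\sum_k\big[\beta_ic_k\psi_i(Y_i(k)-m_{ik})\big]_{t_i},$$
which is nonpositive by Lemma 1 and the first paragraph. Hence $EB_n\le\alpha$, and Markov's inequality applies. ∎

### A.2 Proof of the Efficiency Bound

Let $\mathcal N=\{y:c\cdot y\le0\}$. We use two facts about schedules whose rows are independent draws from a common law.

(i) If that law is supported on $m+\mathcal N$, an exact bound has $\Pr(L>c\cdot m)\le\alpha$. This follows by conditioning on the schedule.

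(ii) Given the past and $W_i=k$, the outcome $Y_i$ has the $k$th marginal law. The data can therefore be generated from $K$ independent lists, each holding $n$ independent draws from one marginal. Under any design, the total variation distance between two data distributions is at most that between the laws of the corresponding lists.

We also use the elementary fact that a finite almost-everywhere limit of members of $\mathcal C$ agrees almost everywhere with a member of $\mathcal C$. In particular, $\mathcal C_0$ is closed.

Write $\|\cdot\|$ for the norm of $L^2(F)$. Let $\mathcal H$ be the space of $K$-tuples of mean-zero functions in $L^2(F)$, with inner product
$$\langle a,b\rangle_\pi=\sum_k\pi_kE\,a_k(U)b_k(U).$$
Let $\mathcal T$ consist of the bounded $a\in\mathcal H$ such that, for all small $t>0$, some law on $\mathcal N$ has marginal densities $(1+ta_k)f$. Mixing such laws shows that $\mathcal T$ is a convex cone.

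**Lemma 3.** *Assume Condition S. If $g\in\mathcal H$ and $\langle g,a\rangle_\pi\le0$ for all $a\in\mathcal T$, then there is a $\psi\in\mathcal C_0$ with $\pi_kg_k=c_k\psi$ for every $k$.*

**Proof.** Put $\gamma_k=\pi_kg_k$. These functions are locally Lebesgue integrable, because $f$ is positive and continuous.

The set $\mathcal N$ contains the diagonal. So $\pm(b,\dots,b)\in\mathcal T$ for every bounded mean-zero $b$. It follows that $\sum_k\gamma_k=0$ almost everywhere.

Let $\xi$ have a smooth compactly supported density $q$, and fix $y\in\mathcal N$. Mix the law of $(U,\dots,U)$ with the law of $(y_1+\xi,\dots,y_K+\xi)$, giving the latter weight $t$. This shows that $a_k=q(\cdot-y_k)/f-1$ defines a member of $\mathcal T$. The smooth functions $\Gamma_k(x)=E\gamma_k(x+\xi)$ therefore satisfy
$$\sum_k\Gamma_k(y_k)\le0\quad(y\in\mathcal N),\qquad\sum_k\Gamma_k(x)=0\quad(x\in\mathbb R).$$

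Thus every diagonal point maximizes $\sum_k\Gamma_k(y_k)$ over the half-space $\mathcal N$. The first-order condition says that $(\Gamma_k'(x))_k$ is a nonnegative multiple of $c$. So $\Psi=\Gamma_1/c_1$ is nondecreasing and each $\Gamma_k-c_k\Psi$ is constant. The second-order condition says that
$$\Psi''(x)\sum_kc_ke_k^2\le0\qquad\text{whenever }c\cdot e=0 .$$
Suppose $c_j$ and $c_l$ have the same sign, with $j\ne l$. Take $e_j=1/c_j$, $e_l=-1/c_l$ and all other entries zero. Then $\sum_kc_ke_k^2=1/c_j+1/c_l$. Two negative coefficients thus force $\Psi''\ge0$, and two positive coefficients force $\Psi''\le0$. Hence $\Psi\in\mathcal C$.

Now rescale $\xi$ toward zero. Then $\Gamma_k\to\gamma_k$ almost everywhere. So $\psi=\gamma_1/c_1$ belongs to $\mathcal C_0$, and each $\gamma_k-c_k\psi$ is almost everywhere constant. These constants vanish because all means are zero. ∎

**Proof of Proposition 1.** Choose $h_1,\dots,h_K$ with $\sum_kc_kh_k=h$. Subtract $m_k=\mu_k-h_k/\sqrt n$ from the outcomes in arm $k$. Then $c\cdot m=\tau-h/\sqrt n$, and arm $k$ has density $f(\cdot-h_k/\sqrt n)$. Put $b=(h_ks)_k\in\mathcal H$. For standard designs, let $\pi$ be the limiting shares. For arbitrary designs, let $\pi_k=|c_k|/\sum_j|c_j|$. In both cases write $v=\sum_kc_k^2/\pi_k$.

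*Distance to the null.* Let $a^*$ be the projection of $b$ onto the closure of $\mathcal T$, and let $g=b-a^*$. Then $\langle g,a^*\rangle_\pi=0$ and $g$ satisfies the hypothesis of Lemma 3. By that lemma and (2),
$$v\|\psi\|^2=\|g\|_\pi^2=\langle g,b\rangle_\pi=h\,E\psi(U)s(U)\le h\sqrt{I_c(f)}\,\|\psi\|.$$
So $\|g\|_\pi\le h\sqrt{I_c(f)/v}$. When $\pi_k\propto|c_k|$, each component $g_k=c_k\psi/\pi_k$ has norm exactly $\|g\|_\pi$.

*Bounded approximations.* Fix $\varepsilon>0$. Choose $a\in\mathcal T$ and a bounded $\tilde b\in\mathcal H$ whose components are within $\varepsilon$ in norm of those of $a^*$ and $b$. Put
$$\rho_k=\|\tilde b_k-a_k\|,\qquad\rho=h\sqrt{I_c(f)/v}+2\varepsilon .$$
Then $\sum_k\pi_k\rho_k^2\le\rho^2$. In the case of arbitrary designs, moreover, every $\rho_k\le\rho$.

Let $P_0$ and $P_1$ be the data distributions generated by the marginals $(1+a_k/\sqrt n)f$ and $(1+\tilde b_k/\sqrt n)f$. By (i), the event $L_n>\tau-h/\sqrt n$ has $P_0$-probability at most $\alpha$ for large $n$.

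Condition S makes the location family differentiable in quadratic mean (Lehmann and Romano 2005, Corollary 12.2.1). So the squared Hellinger distance between $f(\cdot-h_k/\sqrt n)$ and $(1+\tilde b_k/\sqrt n)f$ is at most $(\varepsilon^2+o(1))/n$. By (ii), $P_1$ is within $\sqrt K\varepsilon+o(1)$ in total variation of the true data distribution.

*The likelihood ratio.* The design probabilities cancel in $\Lambda=dP_1/dP_0$. Thus $\log\Lambda$ is a sum of $n$ terms that are uniformly $O(n^{-1/2})$. Under $P_0$, given the past and $W_i=k$, Taylor expansion shows that the $i$th term has mean $-\rho_k^2/(2n)+O(n^{-3/2})$ and variance $\rho_k^2/n+O(n^{-3/2})$. For standard designs, the martingale central limit theorem gives
$$\log\Lambda\Rightarrow N(-\tilde\rho^2/2,\ \tilde\rho^2),\qquad\tilde\rho^2=\sum_k\pi_k\rho_k^2\le\rho^2 .$$

For arbitrary designs, attach to unit $i$ an extra normal observation of variance one, which the procedure ignores. Give it mean zero under $P_0$ and mean $\{(\rho^2-\rho_{W_i}^2)/n\}^{1/2}$ under $P_1$. The likelihood ratio of the enlarged data has the same limit, with $\tilde\rho=\rho$.

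Any test $\phi$ with $E_0\phi\le\alpha$ satisfies $1-E_1\phi\ge E_0\min(\Lambda,\kappa)-\kappa\alpha$ for every $\kappa>0$. Taking $\kappa=\exp(\tilde\rho z_\alpha-\tilde\rho^2/2)$ and passing to the limit gives
$$\limsup E_1\phi\le\Phi(\tilde\rho-z_\alpha)\le\Phi(\rho-z_\alpha).$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Corollary 1.** Projection onto a closed convex cone preserves the norm only for members of the cone. Also, $s$ is nondecreasing exactly when $f$ is log-concave, and affine exactly when $f$ is normal. This gives (a).

For Lipschitz $\psi\in L^2(F)$, both $\psi f$ and its derivative are integrable. Hence
$$E\psi(U)s(U)=E\psi'(U). \tag{5}$$
A nonconstant admissible score grows at least linearly in absolute value in each exposed tail. So $EZ^2=\infty$ implies $\mathcal C_0=\{0\}$. Conversely, let $\psi_0(u)$ be $u$ truncated at $1$ if the right tail is unexposed, and at $-1$ if the left tail is unexposed. Then $\psi_0\in\mathcal C$ and $|\psi_0|\le\max(1,\zeta)$. If $EZ^2<\infty$, then (5) gives $E\psi_0(U)s(U)>0$. This proves (b). Part (c) follows from (b) and from (5) with $\psi(u)=u$. ∎

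### A.3 Proof That the Bound Is Attained

**Proof of Proposition 2.**

*Exactness.* For a fixed schedule, $\theta^*=\max(\theta_0,\tau^\vee)$ is a function of the pilot data. The event $L_n>\tau^\vee$ implies $B_n(\theta^*)\ge1$. By Lemma 2, this has probability at most $\alpha$.

For the limit, shift $U$ to have median zero. This changes neither $\tau$, nor $I_c(f)$, nor the moment condition. Take $\epsilon\le2$. Call a quantity *negligible* if it is $O_P(n^{-a})$ for some $a>0$. It remains negligible when multiplied by a power of $\ell$. We use the inequality of von Bahr and Esseen (1965): martingale differences satisfy $E|\sum_i\xi_i|^p\le2\sum_iE|\xi_i|^p$ for $1\le p\le2$.

The density $f$ is bounded, since $\int|f'|\le\sqrt{I(f)}$. It is positive and continuous at the median, so $\hat\mu-\mu=O_P(n^{-1/3})$. Also
$$\max_{k,\ i\le n-n_0}|p_{ik}-\pi_{nk}|=O_P(n^{-1/3}). \tag{6}$$
This is trivial for Bernoulli designs. Under complete randomization, $p_{ik}$ is the share of arm $k$ among units $i,\dots,n$. It is a martingale in $i$, with variance at most $1/n_0$ at $i=n-n_0$, so Doob's inequality gives (6).

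*The dictionary is rich enough.* Write $A(\psi)=E\psi'(U)$ and $\omega(\psi)=\operatorname{Var}\psi(U)$. Take $\psi\in\mathcal C_0$. Outside $[-T,T]$, continue it by a constant in each unexposed tail and by a tangent line in each exposed tail. The result is admissible and is bounded in absolute value by $|\psi|+|\psi(0)|$. It therefore tends to $\psi$ in $L^2(F)$ as $T\to\infty$.

For fixed integer $T$, interpolate on a fine rational grid. Then move the slopes to nearby rationals, keeping their order and keeping zero slopes at zero. Since $EZ^2<\infty$, the change in $L^2(F)$ can be made arbitrarily small. Up to additive constants, then, $\mathcal D$ approximates every member of $\mathcal C_0$. By (2), (5) and Corollary 1(b),
$$\sup_{\psi\in\mathcal D}A(\psi)/\sqrt{\omega(\psi)}=\sqrt{I_c(f)}>0. \tag{7}$$

*The selected score is efficient.* For large $n$, each $\psi\in\mathcal D_n$ is $\ell$-Lipschitz and satisfies $|\psi|\le\ell^2(1+\zeta)$. Its derivative has at most $\ell$ jumps, each of size at most $\ell$.

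Replacing $\hat U_i$ by $U_i$ therefore changes the pilot means of $\psi$, $\psi^2$ and $\psi'$ negligibly, uniformly over $\mathcal D_n$. For $\psi'$, this uses the boundedness of $f$ and the uniform $O_P(n_0^{-1/2})$ error of the empirical distribution function. The pilot means at $U_i$ differ negligibly from their expectations, by the von Bahr–Esseen inequality with $p=1+\epsilon/2$ and a union bound over at most $\ell$ functions.

Every fixed member of $\mathcal D$ eventually belongs to $\mathcal D_n$. So (7) gives
$$\frac{A(\hat\psi)}{\sqrt{\omega(\hat\psi)+1/\ell}}\ge\sqrt{I_c(f)}-o_P(1),\qquad\frac{A(\hat\psi)}{\sqrt{\omega(\hat\psi)}}\le\sqrt{I_c(f)} .$$
Consequently $A(\hat\psi)/\sqrt{\omega(\hat\psi)}\to\sqrt{I_c(f)}$ in probability, and $\omega(\hat\psi)\ge1/\ell$ with probability tending to one. It follows that $\hat\omega(\hat\psi)/\omega(\hat\psi)-1$ is negligible.

*The score sum is asymptotically normal.* Fix $h\in\mathbb R$. Put $\theta_1=\tau-h/\sqrt n$ and $e=\mu-m(\theta_1)$. Then $c\cdot e=h/\sqrt n$ and $e=O_P(n^{-1/3})$. Holding the pilot fixed, the derivative of $t\mapsto E\hat\psi(U+t)$ is Lipschitz with constant $\ell^2\sup f$. Hence
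$$\sum_kc_k\{E\hat\psi(U+e_k)-\bar\psi\}=hA(\hat\psi)/\sqrt n+O_P(\ell^2n^{-2/3}).$$

Let $E_i$ denote expectation given the data of units before $i$, and write $x_i=x_i(\theta_1)$. For $n_0<i\le n-n_0$, the last display divided by $\hat\Sigma^{1/2}$ equals $E_ix_i$. Therefore
$$\sum_iE_ix_i\to h/\sigma,\qquad\sum_i(E_ix_i)^2\to0$$
in probability. For the same $i$,
$$E_ix_i^2=\hat\Sigma^{-1}\sum_k\frac{c_k^2}{p_{ik}}\,E\{\hat\psi(U+e_k)-\bar\psi\}^2 .$$
By (6) and the pilot estimates, $\sum_iE_ix_i^2-1$ is negligible. By the envelope $\ell^2(1+\zeta)$, so is $\sum_iE_i|x_i|^{2+\epsilon}$. The martingale central limit theorem now gives
$$S_n(\theta_1)\Rightarrow N(h/\sigma,1). \tag{8}$$

Stop the sequence just before the running sum of $E_i|x_i|^{2+\epsilon}$ exceeds $n^{-a}$. For small enough $a>0$, this alters the sequence with probability tending to zero. Applied to the stopped sequence, Markov's inequality shows that $\max_i|x_i|$ is negligible, and the von Bahr–Esseen inequality shows that $\sum_i(x_i^2-E_ix_i^2)$ is negligible. So $R_n(\theta_1)-1$ is negligible.

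With probability tending to one, $\theta_0<\theta_1$. Uniformly in $i$ and in $\theta\in[\theta_0,\theta_1]$,
$$|x_i(\theta)-x_i(\theta_1)|=O_P(\ell^3n^{-5/6}).$$
Thus $\max_i|x_i(\theta)|$ and $R_n(\theta)-1$ are negligible uniformly on this interval.

*The capital tracks $H$.* We have $H(0,0)=\alpha$, $H\ge\eta$, $0\le\partial_xH\le\eta^{-1/2}$, and $\partial_rH+\tfrac12\partial_x^2H=0$. For $|y|\le1$ and $r+y^2\le1+\eta$, Taylor's theorem gives
$$|H(x+y,r+y^2)-H(x,r)-y\,\partial_xH(x,r)|\le C\eta^{-2}|y|^3,$$
with $C$ an absolute constant. Summing, the following holds with probability tending to one, for all $i$ and all $\theta\in[\theta_0,\theta_1]$:
$$\Big|\alpha+\sum_{j\le i}x_j\,\partial_xH(S_{j-1},R_{j-1})-H(S_i,R_i)\Big|\le\eta/2 .$$
The capital computed without clipping therefore stays above $\eta/2$. Its increments are uniformly negligible, whereas by (6) the clipping thresholds at such capital are at least a constant times $\eta$. By induction on $i$, no clipping occurs. So, with probability tending to one,
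$$|B_n(\theta)-H(S_n(\theta),R_n(\theta))|\le\eta/2\quad\text{and}\quad|R_n(\theta)-1|\le\eta\qquad\text{for all }\theta\in[\theta_0,\theta_1].$$

*Inversion.* Work on this event and fix $\varepsilon>0$. Each $x_i(\theta)$ is nonincreasing in $\theta$, because $m_k(\theta)$ moves in the direction of $c_k$. If $S_n(\theta_1)>z_\alpha+\varepsilon$, then for large $n$ and all $\theta\in[\theta_0,\theta_1]$,
$$B_n(\theta)\ge\frac\eta2+\Phi\Big(\frac{\varepsilon}{2\sqrt{3\eta}}\Big)\ge1 ,$$
so $L_n\ge\theta_1$. If $S_n(\theta_1)<z_\alpha-\varepsilon$, then $B_n(\theta_1)\le3\eta/2+1/2<1$, so $L_n\le\theta_1$. Use (8) and let $\varepsilon\to0$ to obtain
$$\liminf\Pr(L_n\ge\theta_1)\ge\Phi(h/\sigma-z_\alpha)\ge\limsup\Pr(L_n>\theta_1).$$
Since $h\in\mathbb R$ was arbitrary, the stated convergence follows. ∎

### A.4 Proof of the Optimal Rate

In this section $C$ denotes a constant that may change from line to line. It depends only on $f$ and $c$, and in part (b) on $\pi$.

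Condition T gives a constant $D$ such that
$$f(u/2)\le Df(u),\qquad f(u')\le Df(u)\ \text{ if }|u-u'|\le1,\qquad f*f\le2Df. \tag{9}$$
To see the first inequality, note that the hazard rate in each tail is at most $C/|u|$. Tail probabilities at $u$ and $2u$ are therefore comparable, and by Condition T so are the densities. Positivity and continuity handle bounded $u$. The second inequality follows from the first and unimodality. For the third, unimodality gives $\min\{f(u),f(u')\}\le f((u+u')/2)\le Df(u+u')$. Hence
$$f(u)f(u')\le Df(u+u')\{f(u)+f(u')\},$$
which we integrate with $u+u'$ held fixed.

**Proof of Proposition 3(a) and (c).** Rescale $c$ so that its positive entries sum to one, which affects only constants. Write its negative entries as $-w_1,\dots,-w_d$, and let $w=\min_jw_j$. Call an arm positive or negative according to its coefficient.

For small $\delta>0$, subtract $\mu_k-\delta$ from each positive arm and $\mu_k$ from each negative arm. The subtracted vector has contrast $\tau-\delta$. The true marginals become $F(\cdot-\delta)$ in the positive arms and $F$ in the negative arms.

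We will build a law on $\mathcal N$ whose positive arms have a continuous distribution function $G_+\le F(\cdot-\delta)$ and whose negative arms have a law $G_-$ close to $F$. The quantile map from $G_+$ to $F(\cdot-\delta)$ only lowers the positive arms, so applying it keeps the law on $\mathcal N$. Facts (i) and (ii) of Section A.2, Pinsker's inequality, and $\mathrm{KL}\le\chi^2$ then give
$$\Pr(L>\tau-\delta)\le\alpha+\sqrt{nK\chi^2(G_-\|F)} . \tag{10}$$

Put $\eta=D\delta/w$. By (9), for every $y$,
$$\eta\int_0^wf(y-t)\,dt\ge\int_0^\delta f(y-t)\,dt=F(y)-F(y-\delta). \tag{11}$$
In (a) we take $\delta=hr_n$. The sequence $r_n$ is bounded, and the claim is trivial for $h$ bounded away from zero once $C$ is large. So we may assume that both $h$ and $\delta$ are smaller than suitable constants.

*Two arms.* Here $w=1$ and $r_n=n^{-1/2}$. Give both arms the same outcome, drawn from $G_\pm=(1-\eta)F+\eta F(\cdot-1)$. Then (11) gives $G_+\le F(\cdot-\delta)$, and (9) gives $\chi^2(G_-\|F)\le D^2\eta^2$. So (10) proves (a).

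*Three or more arms.* Changing the signs of both $c$ and the outcomes preserves the effects and exchanges the tails. We may therefore assume that $d\ge2$ and that $\Pr(Z>u)\le C\Pr(U>u)$ for $u\ge1$. Define
$$M=\inf\{x\ge1:x^2f(x)\le4D\eta\}.$$
For small $\delta$ we have $M>2$. If $M<\infty$, put $\Omega=\int_1^Mx^2f(x)\,dx$. Let $R$ have density $r^2f(r)/\Omega$ on $[1,M]$, and let $\lambda$ be the measure with density
$$l(r)=\frac{rf(r)}{w\Omega}\,\mathbf 1\{1\le r\le M\}.$$
Thus $\lambda$ is the law of $R$ weighted by $1/(wr)$, and its total mass satisfies $|\lambda|\le1/w$. If $M=\infty$, put $R=\infty$ and $\lambda=0$.

Let $X=\min(X_0,R)$, where $X_0$ is independent of $R$ and $\Pr(X_0>x)=1/x$ for $x\ge1$. We claim that for all $t\ge0$,
$$\sum_{j=1}^d\Pr(w_jX>t)+\lambda((t,\infty))-\Pr(X>t)\ \ge\ \mathbf 1\{t<w\}. \tag{12}$$
It suffices to check this given $R$, with $\mathbf 1\{R>t\}/(wR)$ in place of $\lambda((t,\infty))$.

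* If $t<w$, the sum equals $d\ge2$.
* If $w\le t<wR$, the sum is $\sum_j\min(1,w_j/t)\ge\min(1,1/t)\ge\Pr(X>t)$.
* If $wR\le t<R$, then $\Pr(X>t)\le1/(wR)$.
* If $t\ge R$, then $\Pr(X>t)=0$.

*The null population.* Let $\nu$ be the law of $X$ and $\nu_j$ the law of $w_jX$. Define
$$\Delta=\{1-\eta(d-1)-\eta|\lambda|\}F+\eta F*\lambda-\eta F*\nu .$$
This signed measure has total mass $1-\eta d$, and we check that it is nonnegative. For small $\delta$, the coefficient of $F$ is at least $1/2$. Also $\nu\le\lambda+x^{-2}\mathbf 1\{1\le x\le M\}\,dx$, and $\eta x^{-2}\le f(x)/(4D)$ on that interval. By (9),
$$\eta F*\nu-\eta F*\lambda\le\frac{F*F}{4D}\le\frac F2 ,$$
so $\Delta\ge0$.

Draw a unit as follows. For each $j=1,\dots,d$, with probability $\eta$, draw $U$ and $X$ independently and assign

* $U+X$ to the $j$th negative arm,
* $U$ to the other negative arms,
* $U+w_jX$ to every positive arm.

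With the remaining probability, give all arms a common value drawn from $\Delta/(1-\eta d)$. Every unit has contrast zero. The marginals are
$$G_-=F+\eta(F*\lambda-|\lambda|F),\qquad G_+=F*\varkappa .$$
Here $\varkappa$ is a signed measure of total mass one, consisting of an atom at zero plus $\eta(\sum_j\nu_j+\lambda-\nu)$. By (12) and (11),
$$F(y)-G_+(y)=\int_0^\infty f(y-t)\,\varkappa((t,\infty))\,dt\ge F(y)-F(y-\delta).$$
So (10) applies.

*Its distance from the truth.* If $M=\infty$, then $G_-=F$ and the right side of (10) is $\alpha$. Under the hypothesis of (c), Condition T gives $\inf_{x\ge1}x^2f(x)>0$. Then $M=\infty$ for all small $\delta$, which proves (c).

Suppose $M<\infty$. By Cauchy–Schwarz and (9),
$$(f*l)^2\le(f*f)\cdot\big(f*(l^2/f)\big)\le2Df\cdot\big(f*(l^2/f)\big).$$
Therefore
$$\chi^2(G_-\|F)\le\eta^2\int\frac{(f*l)^2}{f}\le2D\eta^2\int\frac{l^2}{f}=\frac{2D\eta^2}{w^2\Omega}. \tag{13}$$

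By Condition T and the definition of $M$,
$$M\Pr(Z>M)\le CM^2f(M)\le C\delta,$$
which is at most $r_n/2$ for small $h$. So (4) gives $V(M)\ge nr_n^2/4$. On the other hand,
$$V(M)\le2+\int_1^M2x\Pr(Z>x)\,dx\le C\Omega ,$$
by Condition T and because $M>2$ bounds $\Omega$ away from zero. Thus (13) is at most $C\delta^2/(nr_n^2)=Ch^2/n$, and (10) proves (a). ∎

**Proof of Proposition 3(b).** We first choose $M\ge1$ such that
$$M\Pr(Z>M)+\sqrt{V(M)/n}\le4r_n,\qquad M^2\le nV(M). \tag{14}$$
Start from a value at which the objective in (4) is at most $2r_n$. If the second inequality fails, decrease $M$ until it holds with equality. At that point $M\Pr(Z>M)\le V(M)/M=\sqrt{V(M)/n}$, so the objective has at most doubled.

*The procedure.* Form $m(\theta)$ as in Section 5, using the pilot medians minus the median of $f$. Let $\psi_0$ be the score from the proof of Corollary 1. Put $t=M\max_k|c_k|$ and $\beta=\kappa/\sqrt{nV(M)}$. Call unit $i$ active if $i>n_0$ and $\min_kp_{ik}\ge\min_k\pi_k/2$. For active units let
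$$y_i(\theta)=\frac{\beta\,[c_{W_i}\psi_0(Y_i-m_{W_i}(\theta))]_t}{p_{i,W_i}},$$
and let $y_i=0$ otherwise. By (14), a small enough constant $\kappa>0$ ensures that $\beta(K-1)t\le\min_k\pi_k/4$, and hence that $|y_i|\le1/2$.

The capital $B_n(\theta)=\alpha\prod_i(1+y_i(\theta))$ has the form (3), with $\beta_i=\beta B_{i-1}$ and $t_i=\beta tB_{i-1}$ for active units. It is nonincreasing in $\theta$. So $L_n=\sup\{\theta:B_n(\theta)\ge1\}$ is exact by Lemma 2.

*Its precision.* Fix $h>0$, and put $\theta=\tau-hr_n$ and $e=\mu-m(\theta)$. Then $c\cdot e=hr_n$ and $\|e\|_2=O(hr_n)+O_P(n^{-1/3})$. Since $n^{-1/2}\le r_n\to0$, with probability tending to one the pilot gives $\|e\|_2\le1/2$ and $\|e\|_2^2\le r_n$. Condition on such a pilot.

Let $\psi_M$ be $\psi_0$ truncated to $[-M,M]$. Then
$$\big|[c_k\psi_0(u)]_t-c_k\psi_M(u)\big|\le CM\,\mathbf 1\{\zeta(u)>M\}.$$
At $u=U+e_k$, the right side has expectation at most $CM\Pr(Z>M/2)\le Cr_n$, by (9) and (14). The function $x\mapsto E\psi_M(U+x)$ has derivative at least $a=\Pr(|U|\le1)$ at zero, and that derivative is Lipschitz uniformly in $M$. Hence
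$$\sum_kE[c_k\psi_0(U+e_k)]_t\ge(ah-C)r_n .$$
Also $E[c_k\psi_0(U+e_k)]_t^2\le CV(M)$, so $\sum_iE_iy_i^2\le C$.

By (6), at least $n/2$ units are active with probability tending to one. On that event, for large $h$, (14) gives
$$\sum_iE_iy_i\ge\tfrac12n\beta r_n(ah-C)\ge\kappa(ah-C)/8 .$$
Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\log B_n(\theta)\ge\log\alpha+\kappa(ah-C)/8-\Xi,\qquad\Xi=\Big|\sum_i(y_i-E_iy_i)\Big|+\sum_iy_i^2 .$$
The conditional mean of $\Xi$ is bounded by a constant that does not depend on $h$ or $n$. Markov's inequality therefore gives
$$\lim_{h\to\infty}\limsup_{n\to\infty}\Pr(L_n<\tau-hr_n)=0 .\qquad∎$$
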